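# A Sharp Connectivity Threshold for Orientation Selectivity from Weak Input in Sparse Networks of Spiking Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly wired networks can be orientation selective, which leaves open what feature-specific connectivity is needed for. Here we answer this question for weak input, without fixing a neuron model. We consider independent cosine-tuned Poisson inputs, connection profiles dominated by their first harmonic, and the limit of large networks at fixed in-degree $K$ and finite times.

The answer depends on one number $\kappa$. If all synapses share a profile, $\kappa=\sqrt K\,|\langle\cos 2\Delta\rangle|$, where $\Delta$ is the difference between the input preferred orientations of connected neurons. For weakly tuned responses we determine the largest gain in signal-to-noise ratio over all neuron models, up to an explicit factor, and show that a linear network attains it within that factor. The gain stays bounded over time exactly when $\kappa<1$. In that case, a bounded response loses its selectivity as the modulation depth and signal-to-noise ratio of the input vanish, provided its mean falls no faster than a power of that ratio. For $\kappa>1$, a purpose-built spiking network with gain control produces the same selective tuning curves at every input strength, to any prescribed accuracy.

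## 1 Introduction

Recurrent theories of contrast-invariant orientation tuning traditionally rely on connections that favor neurons with similar preferences [2]. In mice, however, selectivity is present before such connections can be detected [4]. Sadeh, Cardanobile and Rotter [1], like Hansel and van Vreeswijk [3], showed by simulation and mean-field calculation that random networks with strong inhibition can be selective. Later studies added spatial structure [5] and feature-specific connections [6].

These studies show what particular models can do. The question that opens [1] is which network structure is *necessary*. Answering it requires a bound that holds for all neuron models, since the failure of one model might be repaired by another nonlinearity, by dendritic computation or by stronger coupling.

Here we prove such a bound for weak input in large sparse networks, and construct networks that match it. The boundary between the two regimes is the Kesten–Stigum threshold for Markov chains on trees [7]. Janson and Mossel [8] showed that below this threshold, weak observations reveal little about the state of the root. That does not settle our question. As [1] emphasizes, a neuron can acquire from its presynaptic partners a preferred orientation unrelated to that of its own input. We therefore have to control the dependence of a response on the preferences of *all* upstream neurons at once. Our main tool is a variance inequality that does so, with constants independent of the in-degree and of the number of synaptic stages.

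We first state the optimal gain, and then its consequences for response latency and contrast invariance. Sections 4 and 5 contain the proofs.

## 2 Results

### 2.1 Networks with arbitrary neurons and graded specificity

We double all orientation angles, so that they lie in $\mathbb R/2\pi\mathbb Z$. Integrals over angles use the uniform probability measure.

**Input.** As in [1], each of $N$ neurons has an independent, uniformly distributed input preferred orientation (PO) $\theta_i$. A stimulus $\theta$ is shown during $[0,T]$. Neuron $i$ then receives an independent Poisson train of rate
$$s\,[1+m\cos(\theta_i-\theta)],\qquad 0<m\le \tfrac12 .$$
At other times the rate is $s$.

**Connectivity.** Each neuron has $K$ recurrent synapses. Synapse $j$ of neuron $i$ independently draws its source $k$ from a prescribed population, excitatory or inhibitory, with probability proportional to $p_j(\theta_k-\theta_i)$. Population sizes are proportional to $N$. Each profile $p_j$ is a bounded, even probability density satisfying
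$$\Big|\int p_j(x)\cos nx\,dx\Big|\le|\lambda_j|\quad(n\ge1),\qquad \lambda_j=\int p_j(x)\cos x\,dx. \tag{1}$$
This holds whenever $p_j$ is monotone on $[0,\pi]$. Define
$$\kappa^2=\sum_{j=1}^K\lambda_j^2,\qquad \lambda=\max_j|\lambda_j| .$$
Random wiring, as in [1], has $\kappa=0$. The profiles may differ between synapses, so strong synapses may be more specific than weak ones.

**Neurons.** A neuron model is any causal rule that generates spikes from the feedforward train, from the $K$ presynaptic trains delayed by at least $D>0$, and from private randomness. The network starts at a fixed time $\le0$, with independent initial states included in the private randomness.

The rule may depend on the population, on time, and on $s,m,T$. It may not depend on $N$, $\theta$ or the POs. This class includes current- and conductance-based integrate-and-fire neurons at any coupling strength, with adaptation, nonlinear dendrites or local plasticity.

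Except in Proposition 5, we let $N\to\infty$ at fixed $K$ and fixed observation time. This is the sparse limit underlying the mean-field theory of spiking networks [13].

**Responses.** A response $f$ is a square-integrable function of one neuron's activity up to a finite time. Its tuning curve $r(\theta)$ is its mean over trials, for fixed wiring and POs. We use
$$\mathrm{SNR}(f)=\frac{\mathbb E\,[\text{variance of }r(\theta)\text{ over }\theta]}{\mathbb E\,[\text{variance of }f\text{ over trials}]},\qquad 
\mathrm{OSI}(r)=\frac{|\int r(\theta)e^{i\theta}d\theta|}{\int r(\theta)\,d\theta}.$$
Here $\mathbb E$ includes the average over neurons, the OSI is used for $f\ge0$, and $0/0=0$. The spike count of one feedforward train has signal-to-noise ratio
$$\varepsilon=m^2sT/2 .$$

A response has *depth at most $L$* if the stimulus affects it only through neurons at most $L$ synapses upstream. A response observed by time $t$ has depth at most $\lfloor t/D\rfloor$.

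### 2.2 Optimal amplification of weak tuning

Let
$$G_L=\max_{y\ne0}\frac{\sum_{k=0}^Lz_k^2}{\sum_{k=0}^Ly_k^2},\qquad z_k=\sum_{l=k}^L\kappa^{\,l-k}y_l . \tag{2}$$
As $L$ grows, $G_L$ increases to $(1-\kappa)^{-2}$ if $\kappa<1$. It is of order $L^2$ if $\kappa=1$, and of order $\kappa^{2L}$ if $\kappa>1$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. If $G_L\varepsilon\le c$, then for every neuron model and every response of depth at most $L$,*
$$\mathrm{SNR}(f)\le\frac{1+\lambda}{1-m}\,\big(1+C\sqrt{G_L\varepsilon}\big)\,G_L\,\varepsilon .$$
*Conversely, for every $\varepsilon$ some neuron model has a response of depth at most $L$, linear in the input counts, with*
$$\mathrm{SNR}(f)\ge(1-\lambda^2)\,G_L\,\varepsilon .$$

For weak input, the ratio of the two bounds tends to $1/[(1-\lambda)(1-m)]$. If all synapses share a profile, then $\lambda=\kappa/\sqrt K$. For large $K$ and small $m$, therefore, no nonlinearity improves appreciably on linear summation. When $\kappa<1$, the upper bound holds at every read-out time with $(1-\kappa)^{-2}$ in place of $G_L$.

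**Corollary.** *Fix $K$, $D$ and the profiles. Let $t^*$ be the infimum of the times by which some neuron model, for some stimulus duration, has a response with $\mathrm{SNR}\ge1$. As $I=m^2s\to0$,*
$$t^*\asymp\begin{cases}I^{-1},&\kappa<1,\\ I^{-1/3},&\kappa=1,\\ \log(1/I),&\kappa>1.\end{cases}$$

Below the threshold, a network is thus only a constant factor faster than an isolated neuron counting its own input.

### 2.3 Loss of selectivity below the threshold

A small signal-to-noise ratio does not by itself exclude contrast invariance. A neuron could keep the shape of its tuning curve while firing ever more rarely, as in power-law models [14]. Below the threshold, this also fails for weakly modulated input.

**Theorem 2.** *Let $\kappa<1$ and let $n\ge1$ be an integer. There is a constant $C=C(\kappa,n)$ such that, for every neuron model and read-out time, every response with $0\le f\le1$ and $\mathbb Ef\ge\varepsilon^n$ satisfies*
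$$\mathbb E\,\mathrm{OSI}(r)\le C\,(m^2+\varepsilon)^{1/4}.$$

For example, $f$ may indicate a spike in a given window, or be a bounded spike count divided by its maximum.

If lowering the contrast reduces $m$ against a fixed background rate, the mean OSI tends to zero for every power-law contrast response. If contrast instead scales $s$ at fixed $m$, as in [1], the limiting mean OSI is at most $C\sqrt m$. Some dependence on $m$ is unavoidable, since the input itself has OSI $m/2$.

### 2.4 Contrast-invariant tuning above the threshold

**Theorem 3.** *Let $\kappa>1$. Each neuron has an almost surely nonzero tuning vector $Z\in\mathbb C$, determined by the wiring and the POs alone, with the following property. For every $\Delta_0>0$ there are $M,C<\infty$ such that, for all $s,m,T$, some neuron model satisfies:*

1. *It operates in cycles of length $3D$ after time $T$, and fires on average at most $M$ spikes per cycle.*
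2. *The spike count $n_k$ in the first bin of cycle $k$ obeys*
$$\mathbb E\Big|\frac{n_k}{M}-\big[\mathrm{Re}(Ze^{-i\theta})\big]_+\Big|^2\le\Delta_0$$
*for every $\theta$ and every $k\ge C\log(2+1/\varepsilon)$.*

The limiting tuning curve is a rectified cosine with OSI $\pi/4$. Its height and PO are the same at every input strength. The neurons sum linearly and fire Poisson spikes, and they signal the sign of their drive by the time bin in which they fire. The input strength enters their rule only through subtraction of the population mean and division by the population standard deviation.

For small $\Delta_0$, the bounded response $\min(n_k/M,1)$ has mean bounded away from zero and mean OSI at least $0.6$, uniformly in the input. The conclusion of Theorem 2 therefore fails for every $\kappa>1$.

### 2.5 Sustained stimuli and finite networks

Two further bounds need no weak-input assumption. The first shows that, for neurons with short memory, a longer stimulus does not restore the population tuning curve $\bar r$. This curve is the average of the individual tuning curves after alignment to their input POs.

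**Proposition 4.** *Let $p_j(x)=1+2\lambda_j\cos x$, with $\lambda^2\le1/8$ and $\kappa<1$. Suppose that spikes at time $t$ are determined by private randomness and by the feedforward and presynaptic spikes emitted in $[t-\tau,t]$. Let $0\le f\le1$ depend on the output spikes in a window of length $\tau$. For every stimulus duration and every position of the window,*
$$\mathbb Ef\cdot\mathrm{OSI}(\bar r)^2\le\frac{m^2s\tau}{(1-\kappa^2)^2}.$$

**Proposition 5.** *In any finite network whose wiring, parameters and initial state are independent of the POs, every response satisfies*
$$\mathrm{SNR}(f)\le\frac{2\varepsilon}{1-m}.$$

Proposition 5 applies to the network of [1] at its actual size and at every coupling strength. That network can greatly increase the ratio of modulation to baseline. It cannot increase the ratio of tuning variance to trial variance by more than $2/0.9$.

## 3 Discussion

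### 3.1 What specific connectivity is needed for

Removing the baseline makes existing tuning visible in the firing rate, and random inhibition can do this [1]. To become selective from arbitrarily weak input, a neuron must also pool evidence. It can pool over time or over other neurons. Pooling over neurons gives unbounded gain exactly when $\kappa\ge1$.

The specificity required is small. With the 1000 excitatory inputs of [1] and unspecific inhibition, the threshold is $\lambda_j\approx0.032$. For a cosine profile, this is a modulation of connection probability by about $\pm6\%$. Detecting it at two standard errors would take about 2000 independent connected pairs. A nonsignificant result in a small sample therefore does not place a circuit below the threshold.

### 3.2 Comparison with earlier work

The model studies [1,3,5,6] concern specified neurons, as does recent work on decoding with imprecise synapses [15]. The scale $1/\sqrt K$ is familiar from balanced networks [3]. We identify an exact boundary on this scale that holds for all neuron models.

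The closest mathematical result is that of Janson and Mossel [8], on estimating the root of a finite-state tree from noisy leaves. We borrow their strategy of choosing a Euclidean norm that the transition kernel contracts. Bounds on tensor products also appear in work of Huang and Mossel on low-degree estimators of the root [9]. Inequality (8) below differs from both in bounding the maximal correlation between the observations and the *entire* field of states, with a nearly optimal constant.

A Poincaré inequality on the tree would be another route to bounds on the entire field. For finite-state chains, however, it forces non-reconstruction [10], which can fail below the Kesten–Stigum threshold [11]. Our argument does not need it.

Theorem 3 adapts the Kesten–Stigum martingale [7] to noisy spiking. Proposition 4 uses an information recursion in the manner of [12]. The orthogonal decomposition and the hypercontractive method used below are classical [16].

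### 3.3 Limitations and future studies

The simulations of [1] have $\varepsilon$ in the hundreds, so Theorem 2 does not conflict with them. Our threshold is proved in the sparse limit, where short loops are absent. It also assumes independent feedforward noise and no earlier tuned stimulation.

The networks attaining our bounds are constructed for the purpose. We do not show that leaky integrate-and-fire neurons obeying Dale's law attain them. At $\kappa=1$ we obtain the gain and the latency, but do not decide contrast invariance.

## 4 Methods

### 4.1 Connection profiles

An even density that decreases on $[0,\pi]$ is a mixture of uniform densities on arcs $[-h,h]$. Their Fourier coefficients satisfy $|\sin nh|/(nh)\le\sin h/h$, which gives (1). Increasing profiles follow by a shift of $\pi$.

### 4.2 The presynaptic tree

Index the neurons upstream of a given neuron $o$ by words $v$ in $\{1,\dots,K\}$, with $vj$ the source of synapse $j$ of $v$. Write $|v|$ for the length of $v$, and $\lambda_v$ for the product of the $\lambda_j$ along it. Then $\sum_{|v|=k}\lambda_v^2=\kappa^{2k}$.

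**Lemma 1.** *Up to any fixed depth, these neurons are distinct with probability tending to one. Their POs converge in total variation to the Markov field in which $\theta_o$ is uniform and the increments $\theta_{vj}-\theta_v$ are independent with densities $p_j$.*

*Proof.* Fix distinct neurons in the appropriate populations, and condition on their POs $(x_v)$. The probability that they form the neighborhood is the expectation of
$$\prod_{v,j}\frac{p_j(x_{vj}-x_v)}{\sum_kp_j(\theta_k-x_v)}.$$
Each denominator, divided by the size of its source population, tends to one in probability. The number of choices of neurons is asymptotic to the product of these sizes.

By Fatou's lemma, the density of the POs on the event of distinctness has lower limit at least $\prod p_j(x_{vj}-x_v)$. This product integrates to one, and both claims follow. ∎

Because of the delay, a response depends on a neighborhood of finite depth. We may therefore work on the tree.

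Put $\sigma_v=\theta_v-\theta$ and $\mu=sT$. The law of $\sigma=(\sigma_v)$ does not depend on $\theta$. Given $\sigma$, the feedforward counts $Y_v$ in $[0,T]$ are independent Poisson variables with means $\mu_v=\mu(1+m\cos\sigma_v)$. Set
$$F(\sigma)=\mathbb E[f\mid\sigma].$$
Each $r(\theta)$ has the law of $F$, so
$$\mathrm{SNR}(f)\le\frac{\operatorname{Var}F}{\mathbb E\operatorname{Var}(f\mid\sigma)} . \tag{3}$$

Given the counts, the spike times and all other randomness are independent of $\sigma$. Replacing $f$ by $\mathbb E[f\mid Y]$ thus preserves $F$ and any bounds on $f$, and does not increase the variance. For upper bounds we may assume that $f$ is a function of $(Y_v)_{|v|\le L}$.

### 4.3 Expansion of Poisson counts

For $Y$ Poisson with mean $u$, the orthonormal Charlier polynomials $\psi_k$ are defined by
$$(1+z/u)^Ye^{-z}=\sum_{k\ge0}\frac{z^k}{\sqrt{k!\,u^k}}\,\psi_k(Y). \tag{4}$$
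The left side is the likelihood ratio between the means $u+z$ and $u$. The $\psi_k$ form an orthonormal basis, with $\psi_1=(Y-u)/\sqrt u$ and
$$\sqrt{k+1}\,\psi_{k+1}=(\psi_1-k/\sqrt u)\,\psi_k-\sqrt k\,\psi_{k-1}. \tag{5}$$
Expanding (4) also gives $|\psi_k(Y)|\le u^{-k/2}(Y+u)^k$.

## 5 Theoretical analysis

### 5.1 A norm for tuning curves

Fix $0<\omega\le1$ and put $w_n=\omega^{n-1}/n^2$. For an even function $g(b)=g_0+\sum_{n\ge1}g_n\cos nb$, define
$$[g]^2=\sum_{n\ge1}g_n^2/w_n .$$
Let $\mathcal H_a$ be the Hilbert space of such functions with $[g]<\infty$ and $g(a)=0$. The functions $e_n(b)=\sqrt{w_n}(\cos nb-\cos na)$ form an orthonormal basis. Set
$$c_0=(1+\lambda)(1+\omega)/2,\qquad A=23/\omega .$$

**Lemma 2.**

- *(a) $[p_j*g]\le|\lambda_j|\,[g]$.*
- *(b) If $b$ is uniform or has density $p_j(\cdot-a)$, then $\operatorname{Var}g(b)\le c_0[g]^2$.*
- *(c) Pointwise multiplication maps the Hilbert tensor product $\mathcal H_a\otimes\mathcal H_a$ into $\mathcal H_a$, with squared norm at most $A$.*

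*Proof.* Part (a) follows from (1).

For (b), Cauchy–Schwarz gives $(g-g_0)^2\le[g]^2\sum w_n\cos^2nb$. Also $\mathbb E\cos^2nb\le(1+\lambda)/2$ and $\sum w_n\le1+\omega$.

For (c), take a finite sum $\sum c_{nl}e_ne_l$ with $\sum c_{nl}^2=1$. Up to a constant, it is the sum of four series, obtained by multiplying $c_{nl}\sqrt{w_nw_l}$ by
$$\tfrac12\cos(n+l)b,\qquad \tfrac12\cos(n-l)b,\qquad -\cos la\cos nb,\qquad -\cos na\cos lb .$$
Apply Cauchy–Schwarz within each frequency $k\ge1$, and write $\zeta=\pi^2/6$. The first series has squared seminorm at most
$$\sup_k\sum_{n+l=k}\frac{w_nw_l}{4w_k}=\sup_k\frac1{4\omega}\sum_{n+l=k}\Big(\frac1n+\frac1l\Big)^2\le\frac\zeta\omega .$$
For the second the bound is $\sup_k\sum_nw_nw_{n+k}/(2w_k)\le\zeta/2$. For each of the last two it is $\sum w_l\le\zeta$. The squared norm of the sum is at most $(3+2^{-1/2})^2\zeta/\omega<23/\omega$. ∎

### 5.2 Transformation of tuning by one synaptic stage

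Let $\mathbb E^a$ and $\operatorname{Var}^a$ denote conditioning on $\sigma_o=a$, and put $\hat f(b)=\mathbb E^bf$. This function is even, since reflecting all angles leaves the law of the counts unchanged.

In this subsection $f$ depends only on the truncated counts $\min(Y_v,R)$, for a fixed integer $R$. All spaces of responses are then finite-dimensional. No constant will depend on $R$.

Fix $0<\eta<1$, and put
$$\delta=\frac{A\eta}{1-\eta},\qquad \varepsilon'=\frac{2\varepsilon}{1-m},\qquad \varepsilon_1=\frac{e^{A\varepsilon'}-1}{A}.$$
For $B>0$, say that $H_n(B)$ holds if, for every $a$ and every $f$ of depth at most $n$,
$$\operatorname{Var}^a\mathbb E[f\mid\sigma]+B\,[\hat f]^2\le\eta\operatorname{Var}^af .$$
The first term measures the tuning acquired from upstream neurons. The second is a reserve, which pays for the randomness of $a$ at the next stage.

**Lemma 3.** *If $n=0$, let $\beta=\varepsilon_1/\eta$. If $n\ge1$, assume $H_{n-1}(B)$ with $B>c_0$, and let*
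$$\beta=\frac{\varepsilon_1}\eta+\frac{\kappa^2}{B-c_0}.$$
*If $\delta\beta<1$, then $H_n(1/\beta-\delta)$ holds.*

*Proof.* Fix $a$. Given the root angle, the system splits into independent blocks. Block $0$ is $Y_o$. For $n\ge1$, block $j\ge1$ consists of the angles and counts in the subtree of $j$.

Let $\|\cdot\|$ be the $L^2$ norm under $\mathbb E^a$, and let $\mathcal L_j$ be the space of centered functions of the counts in block $j$. For centered $h$, set
$$Q(h)=\eta\|h\|^2-\|\mathbb E[h\mid\sigma]\|^2 .$$

*Single blocks.* We claim that, for $h\in\mathcal L_j$,
$$Q(h)\ge0,\qquad [\hat h]^2\le\beta_jQ(h), \tag{6}$$
where $\beta_0=\varepsilon_1/\eta$ and $\beta_j=\lambda_j^2/(B-c_0)$ for $j\ge1$. Note that $\hat h(a)=0$ and $\sum_j\beta_j=\beta$.

For $j=0$, we have $Q(h)=\eta\|h\|^2$. Expand $h=\sum_{k\ge1}h_k\psi_k$ at the mean $u=\mu(1+m\cos a)$. By (4),
$$\hat h=\sum_{k\ge1}h_k\frac{(\mu m)^k}{\sqrt{k!\,u^k}}\,e_1^k .$$
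Now $\mu^2m^2/u\le\varepsilon'$, and $[e_1^k]^2\le A^{k-1}$ by Lemma 2(c). Cauchy–Schwarz gives $[\hat h]^2\le\varepsilon_1\|h\|^2$.

For $j\ge1$, put $g(b)=\mathbb E[h\mid\sigma_j=b]$. Split both variances in $Q(h)$ by conditioning on $\sigma_j$. The hypothesis and Lemma 2(b) give
$$Q(h)\ge B[g]^2-(1-\eta)\operatorname{Var}^ag(\sigma_j)\ge(B-c_0)[g]^2 .$$
Since $\hat h=p_j*g$, Lemma 2(a) completes (6).

*Interactions between blocks.* Take the orthogonal (Hoeffding) decomposition
$$f-\mathbb E^af=\sum_{J\ne\emptyset}f_J,\qquad f_J\in\bigotimes_{j\in J}\mathcal L_j .$$
Conditional expectation given $\sigma$ acts block by block. By (6), it maps $\mathcal L_j$ to centered functions of that block's angles, with squared norm at most $\eta$. The images of different $f_J$ are therefore orthogonal, and
$$Q(f-\mathbb E^af)=\sum_JQ(f_J),\qquad Q(f_J)\ge\eta(1-\eta)\|f_J\|^2\quad\text{if }|J|\ge2 .$$

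The blocks are independent under every $\mathbb E^b$. Hence $f_J\mapsto\hat f_J$ is the tensor product of the single-block maps, followed by pointwise multiplication. By (6) and Lemma 2(c),
$$[\hat f_J]^2\le A^{|J|-1}\Big(\prod_{j\in J}\eta\beta_j\Big)\|f_J\|^2 .$$
Combining the last two displays for $|J|\ge2$, and using (6) for $|J|=1$, we obtain
$$[\hat f_J]^2\le\delta^{|J|-1}\Big(\prod_{j\in J}\beta_j\Big)Q(f_J).$$
The triangle inequality and Cauchy–Schwarz now give
$$[\hat f]^2\le\Big(\sum_{k\ge1}\delta^{k-1}\beta^k\Big)\sum_JQ(f_J)=\frac{Q(f-\mathbb E^af)}{1/\beta-\delta}.\qquad∎$$

### 5.3 The optimal gain: proof of Theorem 1

**Iterating the lemma.** Define
$$b_0=\frac{(c_0+\delta)\varepsilon_1}{\eta},\qquad b_{n+1}=b_0+\frac{\kappa^2b_n}{1-b_n}.$$
As long as $b_0,\dots,b_n<1$, Lemma 3 gives $H_n(B_n)$ with
$$B_n=(c_0+\delta)/b_n-\delta>c_0 .$$
We claim that this continues up to $n=L$ whenever
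$$b_0G_L<1. \tag{7}$$

Suppose $b_0,\dots,b_{n-1}<1$. For $y_0,\dots,y_n$, define $z_k=y_k+\kappa z_{k+1}$ with $z_{n+1}=0$. Then
$$\min\Big\{\frac1{b_0}\sum_{k=0}^ny_k^2-\sum_{k=1}^nz_k^2\ :\ z_0=z\Big\}=\frac{z^2}{b_n}.$$
This is clear for $n=0$. The induction step is the minimization of $y_0^2/b_0+(1/b_{n-1}-1)z_1^2$ subject to $y_0+\kappa z_1=z$.

Since $G_n\le G_L<1/b_0$, the minimum exceeds $z^2$ when $z\ne0$. Thus $b_n<1$, proving the claim.

Average $H_L(B_L)$ over $a$, and use Lemma 2(b) for $\operatorname{Var}\hat f(\sigma_o)$. This yields
$$\operatorname{Var}\mathbb E[f\mid\sigma]\le\eta\operatorname{Var}f . \tag{8}$$
Functions of truncated counts are dense in $L^2$, so (8) holds for all responses of depth at most $L$.

**Choosing the parameters.** Let $x=G_L\varepsilon\ge\varepsilon$, and take
$$\omega=\sqrt x,\qquad \eta=\frac{1+\lambda}{1-m}\,(1+C_1\sqrt x)\,x .$$
If $x$ is small and $C_1\sqrt x\le1$, then $\eta\le8x$. Consequently
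$$c_0+\delta=\tfrac12(1+\lambda)\big(1+O(\sqrt x)\big),\qquad \varepsilon_1=\varepsilon'\big(1+O(\sqrt x)\big),$$
with absolute constants independent of $C_1$. Hence
$$b_0G_L=\frac{1+O(\sqrt x)}{1+C_1\sqrt x},$$
and (7) holds for a large absolute $C_1$. Rearranging (8) gives
$$\operatorname{Var}F\le\frac\eta{1-\eta}\,\mathbb E\operatorname{Var}(f\mid\sigma). \tag{9}$$
With (3), this proves the upper bound.

**The linear network.** If $\kappa=0$, take $f=Y_o$. Otherwise let $y$ attain (2), and take
$$f=\sum_{|v|\le L}y_{|v|}\,\kappa^{-|v|}\lambda_vY_v .$$
The network computes this by the recursion
$$f_v^{(k)}=y_kY_v+\kappa^{-1}\sum_j\lambda_jf_{vj}^{(k+1)},\qquad f_v^{(L+1)}=0 .$$
Each value can be encoded in the time of one spike, so the computation ends by time $T+2D(L+1)$.

The mean trial variance is $\mu\sum y_k^2$. The tuning curve is a deterministic constant plus a cosine, so (3) is an equality.

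To compute $\operatorname{Var}F$, set $d_o=\cos\sigma_o$ and $d_{vj}=\cos\sigma_{vj}-\lambda_j\cos\sigma_v$. These variables are uncorrelated, and each has variance at least $(1-\lambda^2)/2$. Collecting terms gives
$$F-\mathbb EF=\mu m\sum_{|v|\le L}\kappa^{-|v|}\lambda_v\,z_{|v|}\,d_v .$$
Thus $\operatorname{Var}F\ge\frac12\mu^2m^2(1-\lambda^2)\sum z_k^2$, which proves the lower bound. ∎

**Growth of $G_L$ and proof of the Corollary.** Young's convolution inequality gives $G_L\le(\sum_{k\le L}\kappa^k)^2$. Taking $y$ constant gives
$$G_L\ge\frac1{L+1}\sum_{n=0}^L\Big(\sum_{k\le n}\kappa^k\Big)^2,$$
and taking $y$ supported at $L$ gives $G_L\ge\kappa^{2L}$. These bounds imply the growth rates stated after (2).

A response observed by time $t$ sees at most a duration $t$ of the stimulus. By Theorem 1, $\mathrm{SNR}\ge1$ therefore requires $G_{\lfloor t/D\rfloor}It$ to exceed a positive constant. Conversely, use the linear network with $T=t/2$ and $L=\lfloor t/(4D)\rfloor-1$. The three growth rates give the three orders of $t^*$. ∎

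### 5.4 Sparse responses: proof of Theorem 2

Given $\sigma$, expand $f$ in products of Charlier polynomials. Let $W_k=W_k(\sigma)$ be the squared norm of the part of total degree $k$. Put
$$\nu=\min(\mu,1),\qquad q=4n+\log(1/\nu).$$

**Lemma 4.** *If $0\le f\le1$ and $1\le k\le n$, then $W_k\le(C_n/\nu)^kF^{2-2/q}$, where $C_n$ depends only on $n$.*

*Proof.* All constants here depend only on $n$. Consider one count $Y$, with mean $u\in[\mu/2,2\mu]$, and put $\phi_k=\nu^{k/2}\psi_k(Y)$. We first show that
$$\|\phi_k\|_{2q}\le C_2,\qquad \|\phi_k\|_4\le C_2\nu^{1/4}\qquad(1\le k\le n). \tag{10}$$

If $\mu\ge1$, then $\nu=1$ and $q=4n$. By (5), $\psi_k$ is a polynomial in $\psi_1$ with bounded coefficients. Each moment of $\psi_1$ is bounded uniformly for $u\ge1/2$, so (10) follows.

If $\mu<1$, then $|\phi_k|\le2^{k/2}(Y+u)^k$. Since $\mathbb E(Y+u)^{4k}=O(\mu)$, the second bound holds. Moreover,
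$$\mathbb Ee^{qY}\le\exp(ue^q)\le\exp(2e^{4n}),\qquad Y^{2nq}\le(2n)^{2nq}e^{qY}.$$
Thus $\|Y\|_{2nq}$ is bounded, which gives the first bound.

Next we show that, for a sufficiently small constant $\rho\le1$ and all real $a_k$,
$$\Big\|a_0+\rho\sum_{k=1}^na_k\phi_k\Big\|_q^2\le\sum_{k=0}^na_k^2 . \tag{11}$$
By scaling and continuity, assume $a_0=1$. Write $U=\rho\sum_{k\ge1}a_k\phi_k$, $a^2=\sum_{k\ge1}a_k^2$ and $\xi=\rho C_2\sqrt n$. Taylor's formula, $\mathbb EU=0$, Cauchy–Schwarz and (10) give
$$\mathbb E|1+U|^q\le1+q^2\,\mathbb E\big[U^2(1+|U|)^{q-2}\big]\le1+q^2\xi^2a^2\sqrt\nu\,(1+\xi a)^{q-2}.$$
We have $(1+\xi a)^2\le e^{\xi^2}(1+a^2)$ and $\sqrt\nu=e^{2n-q/2}$. For small $\xi$, the factor $q^2\xi^2e^{2n-(1-\xi^2)q/2}$ is at most one for every $q>0$. Hence
$$\mathbb E|1+U|^q\le1+a^2(1+a^2)^{q/2-1}\le(1+a^2)^{q/2},$$
which is (11).

Apply (11) to one count at a time, using the triangle inequality in $L^{q/2}$ for the remaining counts. For a combination $P$ of Charlier products of total degree $k\le n$, this gives
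$$\|P\|_q^2\le(\rho^2\nu)^{-k}\|P\|_2^2 .$$
Take $P$ to be the degree-$k$ part of $f$. Since $0\le f\le1$, Hölder's inequality yields
$$W_k=\mathbb E[fP\mid\sigma]\le F^{1-1/q}(\rho^2\nu)^{-k/2}\sqrt{W_k}.\qquad∎$$

We now apply (9) to a stronger input, from which the actual input is obtained by deleting spikes.

Since $\kappa<1$, there is $\varepsilon_0=\varepsilon_0(\kappa)\in(0,1)$ such that, at input signal-to-noise ratio $\varepsilon_0$, (9) holds at all depths with coefficient at most one. Put
$$\chi=\varepsilon/\nu=\max(\varepsilon,m^2/2).$$
Because $\mathrm{OSI}\le1$, we may assume that $\chi$ is smaller than any given constant depending on $\kappa$ and $n$. In particular, $\alpha=\varepsilon/\varepsilon_0\le1$.

Let $Y_v'$ have mean $\mu_v/\alpha$, and obtain $Y_v$ by keeping each spike with probability $\alpha$. The function $f'=\mathbb E[f\mid Y']$ also has conditional mean $F$. Formula (4) gives
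$$\mathbb E[\psi_k(Y_v)\mid Y_v',\sigma]=\alpha^{k/2}\psi_k'(Y_v'),$$
where $\psi_k'$ belongs to the mean $\mu_v/\alpha$. Therefore
$$\operatorname{Var}F\le\mathbb E\operatorname{Var}(f'\mid\sigma)=\sum_{k\ge1}\alpha^k\,\mathbb EW_k .$$

Write $\bar f=\mathbb Ef$. Use Lemma 4 and Jensen's inequality for $k\le n$, and $\sum_k\mathbb EW_k\le\bar f$ for the remaining terms. This gives
$$\operatorname{Var}F\le C\chi\,(\mathbb EF^2)^{1-1/q}+\alpha^{n+1}\bar f .$$
Since $\mathbb EF^2\ge\bar f^2\ge\varepsilon^{2n}$, we have
$$(\mathbb EF^2)^{-1/q}\le(\chi\nu)^{-2n/q}\le e^{2n}\chi^{-1/2},\qquad \frac{\alpha^{n+1}\bar f}{\mathbb EF^2}\le C\varepsilon .$$
Thus $\operatorname{Var}F\le C\sqrt\chi\,\mathbb EF^2$. For small $\chi$, it follows that $\operatorname{Var}F\le2C\sqrt\chi\,\bar f^2$.

Finally, every nonnegative tuning curve satisfies
$$\bar f\cdot\mathrm{OSI}(r)\le\Big|\int re^{i\theta}\Big|+\Big|\int r-\bar f\Big|\le2\int|r-\bar f| .$$
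Taking expectations gives $\mathbb E\,\mathrm{OSI}(r)\le2\sqrt{\operatorname{Var}F}/\bar f\le C'\chi^{1/4}$. ∎

### 5.5 A network above the threshold: proof of Theorem 3

**The tuning vector.** Define
$$Z_k=\kappa^{-2k}\sum_{|v|=k}\lambda_ve^{i\theta_v},\qquad X_k=\mathrm{Re}(Z_ke^{-i\theta}).$$
Since $\mathbb E[e^{i\theta_{vj}}\mid\theta_v]=\lambda_je^{i\theta_v}$, the sequence $Z_k$ is a martingale. Conditional independence gives $\mathbb E|Z_k-Z_{k-1}|^2\le\kappa^{-2k}$. Hence $Z_k$ converges in $L^2$ to some $Z_\infty$ with $\|Z_\infty\|_2\ge1$.

By rotation invariance, $\mathbb EX_k^2=\mathbb E|Z_k|^2/2$, which increases with $k$. Put $Z=\sqrt2\,Z_\infty/\|Z_\infty\|_2$. Then
$$X_k/\|X_k\|_2\to\mathrm{Re}(Ze^{-i\theta})\quad\text{in }L^2, \tag{12}$$
at a rate independent of $\theta,s,m,T$.

To see that $Z\ne0$ almost surely, write $Z_\infty=\kappa^{-2}\sum_j\lambda_jZ_\infty^{(j)}$, where $Z_\infty^{(j)}$ is the limit in subtree $j$. Given $\theta_o$, the terms are independent. None has an atom away from zero, because each is rotated by an independent angle with a density. So, up to a null event, the sum vanishes only if all its terms do.

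It follows that $\pi_0=\mathbb P(Z_\infty=0)$ satisfies $\pi_0=\pi_0^{K'}$, where $K'\ge2$ is the number of nonzero $\lambda_j$. Since $\pi_0<1$, we have $\pi_0=0$.

**The neurons.** A cycle consists of two bins and a waiting period, each of length $D$. In cycle $k$, neuron $v$ has a drive $u_v^k$ and fires a Poisson number of spikes with mean $|u_v^k|$. It uses the first bin if the drive is positive, and the second otherwise. Let $x_v^k$ be the first count minus the second. The drives are
$$u_v^0=\gamma_0(Y_v-\mu),\qquad u_v^{k+1}=\gamma_{k+1}\sum_j\lambda_jx_{vj}^k .$$
The deterministic gains $\gamma_k>0$ are chosen so that $\mathbb E(u_v^k)^2=M^2$. The mean count per cycle is then at most $M$.

**Signal and noise.** The signed count is an unbiased estimate of the drive. Thus $\mathbb E[u_o^k\mid\sigma]=a_kX_k$, where $a_0=\gamma_0\mu m$ and $a_{k+1}=\gamma_{k+1}\kappa^2a_k$.

Put $S_k=a_k^2\,\mathbb EX_k^2$ and $V_k=M^2-S_k$. Different subtrees are independent given $\sigma$, so
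$$S_{k+1}\ge\gamma_{k+1}^2\kappa^4S_k,\qquad V_{k+1}=\gamma_{k+1}^2\kappa^2\big(V_k+\mathbb E|u_o^k|\big).$$
Also $\mathbb E|u_o^k|\le M=(S_k+V_k)/M$. The ratio $R_k=V_k/S_k$ therefore satisfies
$$R_0=1/\varepsilon,\qquad R_{k+1}\le\kappa^{-2}\big[(1+1/M)R_k+1/M\big].$$
If $M(\kappa^2-1)>1$, this yields
$$R_k\le\frac1\varepsilon\Big(\frac{1+1/M}{\kappa^2}\Big)^k+\frac1{M(\kappa^2-1)-1}. \tag{13}$$

The final spiking noise, the noise in the drive and the conditional mean are mutually orthogonal. Hence
$$\Big\|\frac{x_o^k}M-\frac{X_k}{\|X_k\|_2}\Big\|_2^2\le\frac1M+\frac{V_k}{M^2}+\Big(1-\frac{\sqrt{S_k}}M\Big)^2\le\frac1M+2R_k .$$
Choose $M$ large and then $C$ large, using (12) and (13). Since $n_k=[x_o^k]_+$ and the positive part is 1-Lipschitz, the theorem follows. ∎

For the bounded response mentioned after Theorem 3, the limiting curve is $\min([\mathrm{Re}(Ze^{-i\theta})]_+,1)$. It is almost surely a nonzero mixture of indicators of concentric arcs of half-width at most $\pi/2$. Its OSI is therefore at least $2/\pi>0.6$. The OSI is bounded, and is continuous in $L^1$ at nonzero curves, so the claim holds for small $\Delta_0$.

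### 5.6 Proofs of Propositions 4 and 5

**Sustained stimuli.** For a probability density $g$ on the circle, write $\mathrm{KL}(g)=\int g\log g$ and $y=|\int ge^{ix}|^2\le1$. Then
$$\int e^{2\sqrt y\cos x}dx=\sum_{k\ge0}\frac{y^k}{(k!)^2}\le e^y-\frac{y^2}4-\frac{5y^3}{36}\le e^{\,y-y^2/8}.$$
The last step uses $e^{-y}(1/4+5y/36)\ge1/8$ on $[0,1]$. The variational formula for relative entropy now gives
$$\mathrm{KL}(g)\ge y+y^2/8 . \tag{14}$$

For a cosine profile, $p_j*g=1+2b\cos(x-x_0)$ with $b^2=\lambda_j^2y\le1/8$. Expanding the logarithm gives
$$\mathrm{KL}(p_j*g)=\sum_{k\ge1}\frac{\int(2b\cos x)^{2k}dx}{2k(2k-1)}\le b^2+b^4\le\lambda_j^2\,\mathrm{KL}(g).$$
Apply this to posterior densities. The mutual information between the inputs in subtree $vj$ and $\sigma_v$ is at most $\lambda_j^2$ times their mutual information with $\sigma_{vj}$. Mutual information is also subadditive over blocks that are independent given $\sigma_v$.

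At depth $k$, the response uses a feedforward window of length at most $(k+2)\tau$. Comparison with an untuned Poisson train shows that this window carries at most $m^2s(k+2)\tau/2$ nats about its own angle. Thus the information about $\sigma_o$ in all relevant inputs is at most
$$\frac{m^2s\tau}2\sum_{k\ge0}(k+2)\kappa^{2k}\le\frac{m^2s\tau}{(1-\kappa^2)^2}.$$

Draw a binary variable with success probability $f$. By (14), its information about $\sigma_o$ is at least
$$\mathbb Ef\cdot\mathrm{KL}(\bar r/\mathbb Ef)\ge\mathbb Ef\cdot\mathrm{OSI}(\bar r)^2 .$$
The data-processing inequality proves Proposition 4. ∎

**Finite networks.** Condition on the wiring and parameters. The angles remain independent and uniform, and (3) still applies. For bounded $f$, formula (4) gives
$$\frac{\partial F}{\partial\sigma_i}=-\frac{\mu m\sin\sigma_i}{\sqrt{\mu_i}}\;\mathbb E[f\,\psi_1(Y_i)\mid\sigma].$$
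The Poincaré inequality on the torus, followed by Bessel's inequality, yields
$$\operatorname{Var}F\le\sum_i\mathbb E\Big(\frac{\partial F}{\partial\sigma_i}\Big)^2\le\frac{\mu m^2}{1-m}\,\mathbb E\operatorname{Var}(f\mid\sigma).$$
Approximation in $L^2$ and averaging over the wiring and parameters prove Proposition 5. ∎
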